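# On the Optimality of Low-precision Stochastic Gradient Descent for Averages of Quasi-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding or saturating the loss of a training example preserves quasi-convexity, but averaging over examples destroys it. Existing quasi-convex analyses of low-precision Stochastic Gradient Descent (SGD) avoid this difficulty by assuming that every sampled direction is valid for the average loss. We determine what can be achieved without that assumption. For a fixed-point format with $N$ values per weight, a normalized SGD with stochastic rounding and guard bits comes within a factor arbitrarily close to $N$ of the best rounding cell. It runs in polynomial time and needs no continuity. Any algorithm with a factor bounded below $N-1$ needs exponentially many queries in the dimension $d$, even in exact arithmetic. We also find the price of a smaller factor $\alpha$. Up to polynomial factors, it is $e^{\Theta(d/\alpha)}$ queries for fixed-point cells, and $e^{\Theta(\min\{(\alpha\gamma)^{-2},\,d/\alpha\})}$ for Euclidean perturbations of size $\gamma$. Under a Hölder condition of order $p$ and optimal loss $\nu$, SGD reaches loss $O(\nu^{p/(1+p)})$, and polynomially many queries improve this only by a logarithmic factor in high dimension.

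## 1 Introduction

Large models are now trained in number formats with very few bits, and the loss surfaces computed in these formats are rugged. Cacciola et al. (2023) proposed quasi-convexity as a model for this setting. They bounded the error of normalized SGD when both the gradient and the weight update are inexact. Quasi-convexity suits low precision because it survives every nondecreasing transformation of the loss, including rounding and saturation.

These transformations act on one example at a time. The objective is therefore an *average* of quasi-convex functions, which need not be quasi-convex. The stochastic theorem of Cacciola et al. requires the sampled direction, before rounding noise, to be almost surely a quasi-subgradient of the objective itself. This fails as soon as the examples pull in opposite directions. Hazan et al. (2015) impose a related condition on minibatches and remark that the general case may be hard.

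We study the general case. Since stored weights are only accurate up to a rounding cell, our benchmark is the best cell, with each example charged its worst loss on that cell. There are three findings.

1. **The best efficiently attainable factor is the number of representable values, up to an additive one.** SGD approaches the factor $N$, and beating $N-1$ takes exponentially many queries.
2. **The cost of doing better is determined up to constants in the exponent.** This holds for fixed-point cells and for the Euclidean error model of Cacciola et al.
3. **Disagreement among examples creates an error floor that no precision removes.** For Lipschitz losses with optimal average $\nu$, the best guarantee with $Q$ queries in high dimension has order $\nu+\sqrt{\nu}/(\log Q)^{1/4}$. Low-precision SGD reaches $O(\sqrt\nu)$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. All proofs are in the Supplementary Materials.

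## 2 Related works

Normalized subgradient methods for one quasi-convex function were analyzed by Kiwiel (2001), with inexact directions by Hu et al. (2015), and with random directions by Hu et al. (2016). Cacciola et al. (2023) added errors in the weight update. Li et al. (2017) analyzed stochastic rounding for convex objectives, and we use the same variance computation.

The closest results concern halfspaces with margin $\gamma$ under the zero-one loss, a special case of our problem. Perceptron and hinge-loss arguments give an approximation factor $O(1/\gamma)$ (see Freund and Schapire, 1999, for the non-separable perceptron). Our Theorem 4.3 adapts that argument. Long and Servedio (2011) gained a factor $\sqrt{\log(1/\gamma)}$ using random hyperplanes. Birnbaum and Shalev-Shwartz (2012) obtained factor $\alpha$ in time exponential in $(\alpha\gamma)^{-2}$, with a predictor that is not a halfspace. Diakonikolas, Kane and Manurangsi (2019) return a halfspace, with extra logarithms in the exponent. For $\alpha$ above an absolute constant, Theorem 4.4 removes those logarithms and covers all quasi-convex losses. For this larger class it also gives an unconditional matching lower bound. Frei et al. (2020) proved square-root guarantees for a single neuron. Xie and Ahmed (2020) obtained a scaling trade-off, related to Theorem 4.1, for chance-constrained covering programs.

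Several proof ideas are borrowed:

- a luckily aligned random direction, from Long and Servedio (2011);
- charging discarded good data to discarded bad data, from robust filtering (Diakonikolas et al., 2019);
- resampling until a sample is clean, from Kearns and Li (1993), with the support-constraint argument of Calafiore and Campi (2005);
- hiding a random subset from an oracle, as in Svitkina and Fleischer (2011).

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(w,\gamma)$ is an open ball, and $\mathsf P_\Omega$ is the projection onto $\Omega$.

### 3.1 Quasi-convexity

**Definition 3.1.** A function $f:\mathbb R^d\to\mathbb R$ is *quasi-convex* if its sublevel sets are convex. A *quasi-subgradient* at $w$ is a nonzero vector $n$ such that $\langle n,x-w\rangle\le0$ whenever $f(x)<f(w)$.

Such a vector always exists, by separation. Examples $z$ are drawn from a distribution. Each loss $f(\cdot;z):\mathbb R^d\to[0,1]$ is quasi-convex, and the objective is
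$$F(w)=\mathbb E f(w;z).$$
An algorithm may draw and keep examples. A *query* $(w,z)$ returns $f(w;z)$ and a quasi-subgradient, which is a fixed function of $(w,z)$. All quantities are assumed measurable.

Only two corollaries need the following regularity condition.

**Definition 3.2.** The losses satisfy the *Hölder condition of order $p>0$ at level $\nu$* if some $w^*\in\Omega$ has $F(w^*)\le\nu$ and
$$f(x;z)\le2^p\big(f(w^*;z)+\|x-w^*\|^p\big)\qquad\text{for all }x,z.$$

The displayed inequality holds for $p$-th powers of nonnegative 1-Lipschitz functions. For a single loss with minimum zero, it follows from the Hölder condition of Cacciola et al. after scaling.

### 3.2 Number formats

For a set $C$, write
$$F^C=\mathbb E\sup_{x\in C}f(x;z).$$

**Fixed-point model.** Here $\Omega=[0,1]^d$. A format with $N$ values per weight has the $N^d$ *cells* $\prod_j(a_j/N,(a_j+1)/N)$, where $a_j\in\{0,\dots,N-1\}$. The benchmark $F_{\rm cell}(N)$ is the minimum of $F^C$ over the cells.

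Training uses the grid $\delta\mathbb Z^d\cap\Omega$, with $1/\delta$ an integer. Stochastic rounding, written $\mathrm{SR}$, sends each coordinate to one of its two neighbours in $\delta\mathbb Z$ without bias.

**Euclidean model.** Here $\Omega$ is the closed ball of diameter one centred at the origin, and $0<\gamma\le1$. The benchmark is
$$F_{\rm ball}(\gamma)=\inf_{w\in\Omega}F^{\mathbb B(w,\gamma)}.$$

## 4 Main results

For an iteration $w_0,w_1,\dots$ started in $\Omega$, let $\bar w_T$ be chosen uniformly from $w_0,\dots,w_{T-1}$.

### 4.1 Fixed-point analysis

Fix $\varepsilon\in(0,1)$ and put $\kappa=\varepsilon/4$. Start at a grid point. At step $k$, draw $z_k$, scale its quasi-subgradient $n_k$ at $w_k$ so that $\|n_k\|_1=1$, and set
$$H_k=\max_{x\in\Omega}\langle n_k,x-w_k\rangle,\qquad 
w_{k+1}=\mathsf P_\Omega\,\mathrm{SR}\Big(w_k-\frac{\delta\kappa\,f(w_k;z_k)}{H_k+\kappa}\,n_k\Big).\tag{1}$$
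The number $H_k$ is the width of the part of $\Omega$ that the example rejects, and it takes $O(d)$ operations to compute. The weights never leave the grid.

**Theorem 4.1.** *For every open cube $C\subset\Omega$ with axis-parallel sides of length $\rho\in(\delta,1/2]$, iteration (1) satisfies*
$$\mathbb EF(\bar w_T)\le\frac{1}{(1-\varepsilon)(\rho-\delta)}\Big[(1-\delta)F^C+\frac{2d}{\varepsilon\delta T}\Big].$$

The proof is in Section 7.1. Taking $\rho=1/N$ gives the following.

**Corollary 4.1.1.** *Let $N\ge2$ and train with $g\ge1$ guard bits, so that $\delta=2^{-g}/N$. Then*
$$(1-\varepsilon)\,\mathbb EF(\bar w_T)\le\Big(N+\frac{N-1}{2^g-1}\Big)F_{\rm cell}(N)+\frac{2^{g+2}N^2d}{\varepsilon T}.$$

One guard bit gives the factor $2N-1$, and $\log_2N$ guard bits give $N+1$. Unlimited precision and memory cannot improve this much further.

**Theorem 4.2.** *Let $N\ge3$, $\varepsilon\in(0,1)$ and $d\ge4N/\varepsilon$. For every randomized algorithm making $Q$ queries, there is a distribution on $d+1$ examples for which its output $\hat w\in\mathbb R^d$ satisfies*
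$$\Pr\Big[F(\hat w)\le(1-\varepsilon)(N-1)F_{\rm cell}(N)+\frac{\varepsilon^2}{6}\Big]\le(Q+1)\exp\Big(-\frac{\varepsilon^4d}{2048N}\Big).$$
*Each loss can be taken to be a nonnegative convex function saturated at $1$.*

The proof is in Section 7.2.

**Remark.** Letting $N$ grow shows that no dimension-free factor against $\min F$ is possible with polynomially many queries. Some slack in the benchmark is therefore necessary.

### 4.2 Euclidean analysis

We now use the error model of Cacciola et al. Draw $z_k$ and scale its quasi-subgradient so that $\|n_k\|=1$. With probability $f(w_k;z_k)$ perform
$$w_{k+1}=\mathsf P_\Omega\big[w_k-\eta(n_k+r_k)+s_k\big],\qquad\eta=\gamma/18,\tag{2}$$
and otherwise keep $w_{k+1}=w_k$. Conditionally on everything that precedes them, the errors satisfy one of two assumptions:

- *deterministic:* $\|r_k\|\le R$ and $\|s_k\|\le S$, where $\gamma\ge\max\{8R,12\sqrt S\}$;
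- *stochastic:* both are centred, $\mathbb E\|r_k\|^2\le1$ and $\mathbb E\|s_k\|^2\le\sigma^2$, where $\gamma\ge18\sigma$.

**Theorem 4.3.** *Iteration (2) satisfies*
$$\mathbb EF(\bar w_T)\le\frac4\gamma F_{\rm ball}(\gamma)+\frac{18}{\gamma^2T}.$$

**Corollary 4.3.1.** *Under Definition 3.2, iteration (2) applied to the losses $(f-(2\gamma)^p)_+$ satisfies*
$$\mathbb EF(\bar w_T)\le(2\gamma)^p+\frac{2^{p+2}\nu}{\gamma}+\frac{18}{\gamma^2T}.$$

Both are proved in Section 7.3.

**Remark.** At $\nu=0$, the smallest admissible $\gamma$ gives floors of order $(R+\sqrt S)^p$ and $\sigma^p$. These are the orders found by Cacciola et al. after optimizing the step size. For $\nu>0$, the choice $\gamma=\nu^{1/(1+p)}$ gives $O(\nu^{p/(1+p)})$ as soon as the format makes it admissible.

### 4.3 The cost of doing better

Suppose some cell or ball $C$ is known to satisfy $F^C\le\nu$, with $\nu>0$ given. Let $Q(\alpha)$ be the least number of queries with which an algorithm, using exact arithmetic, can always return $\hat w\in\Omega$ with $F(\hat w)\le\alpha\nu$ with probability at least $2/3$.

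**Theorem 4.4.** *There are absolute constants $c_0,C_0>0$ such that the following hold for $C_0\le\alpha\le1/(6\nu)$.*

*(a) In the fixed-point model, if $\alpha\le(N-1)/6$, then*
$$c_0e^{c_0d/\alpha}\le Q(\alpha)+1\le(dN/\nu)^{C_0}e^{C_0d/\alpha}.$$

*(b) In the Euclidean model, with $M=\min\{(\alpha\gamma)^{-2},\,d/\alpha\}$,*
$$c_0e^{c_0M}\le Q(\alpha)+1\le(\gamma\nu)^{-C_0}e^{C_0M}.$$

The proof is in Section 7.4. The dimension-free upper bound is attained by restarting (2) while random tests discard part of the data.

**Corollary 4.4.1.** *In the Euclidean model under Definition 3.2, let $0<\nu\le1/2$ and $Q\ge\nu^{-C_p}$, with $C_p$ sufficiently large. Up to factors depending only on $p$, the smallest loss that $Q$ queries can guarantee with probability $2/3$ is*
$$\nu+\min\Big\{\Big(\frac{\nu}{\sqrt{\log Q}}\Big)^{p/(1+p)},\ \frac{\nu d}{\log Q}\Big\}.$$

The proof is in Section 7.5.

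## 5 Examples

### 5.1 Two simple quasi-convex functions

The step must depend on the value of the loss. On $[0,1]$, take $f(w)=\theta w$ with probability $2/3$ and $f(w)=(1/2-w)_+$ otherwise, where $\theta>0$ is tiny. Plain normalized SGD with step $\eta$ moves left with probability at least $2/3$. Its long-run mean position is $O(\eta)$, so its long-run loss is at least $1/6-O(\eta)$. However, $F_{\rm cell}(2)\le\theta$, so iteration (1) reaches $O(\theta)$.

### 5.2 Linear classification

Zero-one losses of affine classifiers are quasi-convex, so Corollary 4.1.1 applies to them. The barrier persists when these losses are given explicitly.

**Proposition 5.1.** *Fix $N\ge4$ and $\varepsilon>0$. For an explicit average of halfspace indicators, it is NP-hard to find $w\in[0,1]^d$ with $F(w)\le(N-2-\varepsilon)F_{\rm cell}(N)$. Under the Unique Games Conjecture, the same holds with $N-1-\varepsilon$.*

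The proof is in Section 7.6.

## 6 Conclusion

For averages of quasi-convex losses, the resolution of the number format determines what efficient training can guarantee, and SGD with stochastic rounding essentially attains that guarantee. The guarantee is informative when the best cell has loss well below $1/N$, that is, near interpolation. The exact threshold within $[N-1,N]$ remains open, as does the query complexity for factors between $1$ and $C_0$.

## References

Birnbaum, A. and Shalev-Shwartz, S. (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NeurIPS*.

Cacciola, M., Frangioni, A., Asgharian, M., Ghaffari, A. and Partovi Nia, V. (2023). On the convergence of stochastic gradient descent in low-precision number formats. arXiv:2301.01651.

Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102.

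Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J. and Stewart, A. (2019). Sever: a robust meta-algorithm for stochastic optimization. *ICML*.

Diakonikolas, I., Kane, D. and Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*.

Dinur, I., Guruswami, V., Khot, S. and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34.

Frei, S., Cao, Y. and Gu, Q. (2020). Agnostic learning of a single neuron with gradient descent. *NeurIPS*.

Freund, Y. and Schapire, R. (1999). Large margin classification using the perceptron algorithm. *Machine Learning* 37.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hazan, E., Levy, K. and Shalev-Shwartz, S. (2015). Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*.

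Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Hu, Y., Yang, X. and Sim, C.-K. (2015). Inexact subgradient methods for quasi-convex optimization problems. *European J. Oper. Res.* 240.

Hu, Y., Yu, C. and Li, C. (2016). Stochastic subgradient method for quasi-convex optimization problems. *J. Nonlinear Convex Anal.* 17.

Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. *SIAM J. Comput.* 22.

Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS* 74.

Kiwiel, K. (2001). Convergence and efficiency of subgradient methods for quasiconvex minimization. *Math. Program.* 90.

Li, H., De, S., Xu, Z., Studer, C., Samet, H. and Goldstein, T. (2017). Training quantized nets: a deeper understanding. *NeurIPS*.

Long, P. and Servedio, R. (2011). Learning large-margin halfspaces with more malicious noise. *NeurIPS*.

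Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.

Xie, W. and Ahmed, S. (2020). Bicriteria approximation of chance-constrained covering problems. *Oper. Res.* 68.

# Supplementary Materials

## 7 Proofs

### 7.1 Proof of Theorem 4.1

Move every face of $\Omega$ and of the closure of $C$ inward by $\delta/2$, obtaining $\Omega'$ and $C'$. Since $C'\subset\Omega'$ are cubes, there is $y\in\Omega'$ with
$$C'=(1-\theta)y+\theta\Omega',\qquad\theta=\frac{\rho-\delta}{1-\delta}.$$
Let $o$ be the centre of $C$, and put
$$y^*=(1-\varepsilon)y+\varepsilon o\in\Omega',\qquad q=(1-\varepsilon)\frac{\theta}{1-\theta}=(1-\varepsilon)\frac{\rho-\delta}{1-\rho}.$$

Consider one step and drop the index $k$. Write $f=f(w;z)$ and $f^C=\sup_Cf(\cdot;z)$, and put
$$\Delta=\frac{\delta\kappa f}{H+\kappa}\,n,\qquad u=w-\frac\delta2\operatorname{sign}(n).$$
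As $|\Delta_j|\le\delta$, rounding moves coordinate $j$ by $-\delta\operatorname{sign}(n_j)$ with probability $|\Delta_j|/\delta$, and otherwise leaves it fixed. Projection does not increase the distance to $y^*$. Averaging over the rounding gives
$$\mathbb E\|w^+-y^*\|^2-\|w-y^*\|^2\le-2\langle\Delta,w-y^*\rangle+\delta\|\Delta\|_1=-2\langle\Delta,u-y^*\rangle.\tag{3}$$

Because $\|n\|_1=1$, we have $\langle n,u\rangle=\langle n,w\rangle-\delta/2$ and $H=\max_{x\in\Omega'}\langle n,x-u\rangle$. Hence, for every example,
$$\langle n,u-y^*\rangle\ge-H.\tag{4}$$

Suppose that $f>f^C$. Then $\langle n,x-w\rangle\le0$ on $C$, so $\langle n,x-u\rangle\le0$ on $C'$. Evaluating the maximum over $C'$ in two ways yields
$$(1-\theta)\langle n,y-u\rangle+\theta H\le0,\qquad\langle n,o-u\rangle+\frac{\rho-\delta}2\le0.$$
Since $\rho\le1/2$, we have $q\kappa\le\varepsilon(\rho-\delta)/2$. Therefore
$$\langle n,u-y^*\rangle\ge qH+\frac{\varepsilon(\rho-\delta)}2\ge q(H+\kappa).\tag{5}$$

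Use (5) when $f>f^C$ and (4) when $f\le f^C$. In both cases,
$$\frac{f\,\langle n,u-y^*\rangle}{H+\kappa}\ge qf-(1+q)f^C.$$
Insert this into (3), take expectations and sum over the steps. As $\|w_0-y^*\|^2\le d$,
$$\mathbb EF(\bar w_T)\le\Big(1+\frac1q\Big)F^C+\frac{2d}{\varepsilon\delta qT}.$$
The theorem follows from
$$1+\frac1q\le\frac{1-\delta}{(1-\varepsilon)(\rho-\delta)},\qquad\frac1q\le\frac1{(1-\varepsilon)(\rho-\delta)}.\qquad\square$$

### 7.2 Proof of Theorem 4.2

All the query lower bounds use one construction. Fix integers $1\le b\le m$ and a number $\chi\in(0,1/4]$. Put $\beta=b/m$ and $\zeta=\chi^2/4$. Let $\psi$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$.

For $B\subset\{1,\dots,m\}$ with $|B|=b$, define
$$U_B=\{u\in[0,1]^m:\langle u,\beta\mathbf 1-\mathbf 1_B\rangle\le\zeta b\},$$
$$h_B(x)=\frac1m\max_{u\in U_B}\Big[\langle u,\beta\mathbf 1-x\rangle-\frac{\beta\chi}2\|u\|^2\Big].$$
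The function $h_B$ is convex and 1-Lipschitz. Its gradient is $-u/m$, where $u$ is the unique maximizer. The losses are
$$f_0(x)=\psi\Big(\frac{h_B(x)}{\zeta\beta}-1\Big),\qquad f_j(x)=\psi\Big(\frac{x_j-(1-2\chi)\beta}{\chi\beta}\Big),\quad1\le j\le m.$$
They are quasi-convex. Give $f_0$ probability $1/2$ and each other loss probability $1/(2m)$. The oracle returns the gradient of the convex function inside $\psi$, or a fixed nonzero vector when that gradient vanishes.

**Lemma 7.1.**

*(i) If $C\subset\{x\ge\mathbf 1_B:\ x_j\le(1-2\chi)\beta\text{ for }j\notin B\}$, then $F^C\le\beta/2$.*

*(ii) For every algorithm making $Q$ queries, there is $B$ such that its output has $F<(1-\chi)/2$ with probability at most $(Q+1)e^{-\chi^4b/8}$.*

#### 7.2.1 Intuition behind Lemma 7.1

Each $f_j$ asks for its coordinate to lie below $\beta$. The loss $f_0$ appears to ask for nearly all coordinates to be at least about $\beta$. It makes an exception for $\mathbf 1_B$, but only a query correlated with $B$ can detect the exception.

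#### 7.2.2 Proof of Lemma 7.1

For $x\ge\mathbf 1_B$, the definition of $U_B$ gives $h_B(x)\le\zeta\beta$, so $f_0(x)=0$. On $C$, the losses $f_j$ with $j\notin B$ also vanish. This proves (i).

Define $h$ in the same way as $h_B$, but maximize over all of $[0,1]^m$. Call the maximizer $u(x)$. If $u(x)\in U_B$, then $h_B$ and $h$ have the same value and gradient at $x$.

For a fixed $u$ and a uniformly random $B$, the event $u\notin U_B$ says that the average of $u$ on $B$ is more than $\zeta$ below its overall average. Hoeffding's (1963) inequality for sampling without replacement bounds its probability by $e^{-2\zeta^2b}=e^{-\chi^4b/8}$.

Fix the algorithm's randomness and the sampled indices, and run it with $h$ in place of $h_B$. Its queries and output form at most $Q+1$ points that do not depend on $B$. Except with probability $(Q+1)e^{-\chi^4b/8}$, all their maximizers lie in $U_B$. In that event the run with $h_B$ is identical, and its output $x$ satisfies $h_B(x)=h(x)$.

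If at least $\chi m$ coordinates of $x$ are at most $(1-\chi)\beta$, take $u$ to be their indicator. This gives $h(x)\ge\beta\chi^2/2=2\zeta\beta$, so $f_0(x)=1$. Otherwise, more than $(1-\chi)m$ of the losses $f_j$ equal $1$. In either case $F(x)\ge(1-\chi)/2$. Averaging over the randomness yields a fixed $B$ as in (ii). $\square$

#### 7.2.3 Completing the proof

Take $m=d$, $\chi=\varepsilon/4$ and $\psi(s)=\min\{s_+,1\}$. Put
$$\beta_0=\frac1{(N-1)(1-2\chi)}\in[1/N,1],\qquad b=\lceil\beta_0d\rceil.$$
Then $b\ge d/N$ and $\beta_0\le\beta\le(1+\chi)\beta_0$.

Substitute $w=(1-1/N)x$. Consider the cell that uses the last interval for coordinates in $B$ and the first interval elsewhere. It satisfies Lemma 7.1(i), so $F_{\rm cell}(N)\le\beta/2$. Finally,
$$\frac{1-\chi}2-(1-4\chi)(N-1)\frac\beta2\ge\frac12\Big[1-\chi-\frac{(1-4\chi)(1+\chi)}{1-2\chi}\Big]\ge3\chi^2>\frac{\varepsilon^2}6.$$
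Lemma 7.1(ii) gives the result. $\square$

### 7.3 Proof of Theorem 4.3 and Corollary 4.3.1

Fix $w^*\in\Omega$ with $F^{\mathbb B(w^*,\gamma)}\le\nu$. A *constraint* is a pair $i=(z,\ell)$, with $\ell$ independent and uniform on $[0,1]$. Its convex set is $K_i=\{x:f(x;z)\le\ell\}$. Thus
$$F(w)=\Pr(w\notin K_i).$$
Call $i$ *good* if $\mathbb B(w^*,\gamma)\subset K_i$, and *bad* otherwise. The bad constraints have mass at most $\nu$.

If $w\notin K_i$, the oracle's unit direction $n_i(w)$ separates $w$ from $K_i$. Put
$$a_i(w)=\langle n_i(w),w^*-w\rangle.$$
For $w\in\Omega$ we have $a_i(w)\le1$. If $i$ is good and violated at $w$, then $a_i(w)\le-\gamma$.

Let $\mathcal A$ be a fixed set of constraints, called *active*. Run (2) by drawing a constraint and updating only if it is active and violated. When every constraint is active, this is the original iteration. Define
$$V(w)=\Pr(i\in\mathcal A,\ w\notin K_i),\qquad X(w)=\mathbb E\big[a_i(w)_+\,\mathbf 1\{i\in\mathcal A,\ i\text{ bad},\ w\notin K_i\}\big].$$
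Note that $X(w)\le\nu$.

**Lemma 7.2.** $\mathbb E[\gamma V(\bar w_T)-2X(\bar w_T)]\le2\gamma\nu+18/(\gamma T)$.

*Proof.* Under either error assumption, $\xi=s-\eta r$ satisfies $\|\mathbb E\xi\|\le\eta\gamma/4$ and $\mathbb E\|\xi\|^2\le4\eta^2$, conditionally. An update therefore changes $\|w-w^*\|^2$, in expectation, by at most
$$2\eta a_i(w)+\eta\gamma/2+9\eta^2=2\eta a_i(w)+\eta\gamma.$$
The good, active, violated constraints have mass at least $V(w)-\nu$. The expected change in one step is thus at most
$$2\eta\big[-\gamma(V-\nu)+X\big]+\eta\gamma V=-\eta(\gamma V-2X-2\gamma\nu).$$
Sum over the steps and use $\|w_0-w^*\|\le1$. $\square$

With all constraints active, $V=F$. Lemma 7.2 gives
$$\mathbb EF(\bar w_T)\le2\nu+\frac{2\nu}\gamma+\frac{18}{\gamma^2T}.$$
Taking the infimum over $w^*$ and $\nu$ proves Theorem 4.3.

For the corollary, the loss $(f-(2\gamma)^p)_+$ is quasi-convex and inherits the quasi-subgradients of $f$. On $\mathbb B(w^*,\gamma)$ it is at most $2^pf(w^*;z)$, so its benchmark is at most $2^p\nu$. Apply the theorem and add $(2\gamma)^p$. $\square$

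### 7.4 Proof of Theorem 4.4

For the upper bounds, it suffices to reach loss $O(\alpha\nu)$ for every $\alpha\ge1$ with $\alpha\nu\le1/6$, and then rescale $\alpha$. Each algorithm below produces a list that contains such a point with probability at least $0.9$.

To choose from a list of length $L$, estimate each loss with $O(\log(20L)/(\alpha\nu))$ fresh examples and return the empirical best. By the multiplicative Chernoff bound, with probability at least $0.9$ every estimate lies between $F/2-\alpha\nu$ and $2F+\alpha\nu$. The returned point then has loss $O(\alpha\nu)$.

#### 7.4.1 The dimension-free upper bound

Put $\tau=\alpha\gamma$ and $T=\lceil18/(\gamma^2\nu)\rceil$. If $\tau>1/4$, Theorem 4.3 and Markov's inequality suffice. Assume $\tau\le1/4$, and set
$$J=\lfloor\log_4(1/\tau)\rfloor,\qquad\epsilon=32\alpha\nu.$$

A *trial* starts with all constraints active and performs $4\cdot8^J+1$ stages. Each stage does the following.

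1. Run $T$ steps of (2) on the active constraints, and add $w=\bar w_T$ to the list.
2. Draw $j$ uniformly from $\{1,\dots,J\}$ and a standard Gaussian vector $G$.
3. Deactivate every constraint with $w\notin K_i$ and $\langle G,n_i(w)\rangle\ge3\sqrt j$.

Step 3 only stores $(w,G,j)$. Testing whether a fresh constraint is active costs one query per stored triple. Since $8^J\le\tau^{-3/2}$, a trial uses $O(T\tau^{-3})$ queries.

**A useful iterate.** Call $w$ *useful* if $V(w)\le\epsilon$ or $X(w)\ge\gamma V(w)/4$. At any other point, $\gamma V-2X>16\tau\nu$. At every point, $\gamma V-2X\ge-2\nu$. Lemma 7.2 bounds the mean of this quantity by $3\gamma\nu\le3\tau\nu$. The probability $\pi$ that step 1 gives a useful point therefore satisfies
$$16\tau(1-\pi)-2\pi\le3\tau,\qquad\text{so}\qquad\pi\ge\tau.\tag{6}$$

**A scale with many bad constraints.** Suppose $w$ is useful and $V=V(w)>\epsilon$. Put $v=\nu V/\epsilon>\nu$, so that $X(w)\ge8\tau v$. Let $m_j$ be the mass of the active, bad, violated constraints with $a_i(w)\ge4^j\tau$. Then
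$$X(w)\le4\tau\nu+\sum_{j\ge1}4^{j+1}\tau m_j.$$
If $m_j<v8^{-j}$ for every $j$, the right side is less than $8\tau v$. Hence some $j$ satisfies
$$m_j\ge v8^{-j}.\tag{7}$$
Since $a_i(w)\le1$, this $j$ is at most $J$.

**A successful test.** Suppose step 2 draws this $j$. Put $e=(w^*-w)/\|w^*-w\|$. A standard Gaussian exceeds $s\ge0$ with probability at least $\exp(-s^2)/7$. Thus the event
$$\langle G,e\rangle\ge\frac{3\sqrt j}{4^j\tau}$$
has probability at least $\frac17\exp(-9j16^{-j}\tau^{-2})$. Condition on any such value of $\langle G,e\rangle$. Then $\langle G,n_i(w)\rangle$ is Gaussian, with mean $\langle G,e\rangle\langle n_i(w),e\rangle$ and variance at most one.

For a constraint counted by $m_j$, the mean is at least $3\sqrt j$, so it is deactivated with probability at least $1/2$. The deactivated fraction of these constraints lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

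For a good violated constraint, the mean is negative. It is deactivated with probability at most $\exp(-9j/2)\le8^{-j}/6$. By Markov's inequality, the newly deactivated good mass is at most $V8^{-j}$ with probability at least $5/6$.

Both events hold with probability at least $1/6$. Given $w$, it follows from (7) that with probability at least
$$p_j=\frac1{42J}\exp(-9j16^{-j}\tau^{-2}),$$
the stage has the following two properties:

- it deactivates bad mass at least $\nu8^{-j}/4$;
- it deactivates at most $4\epsilon/\nu$ times as much good mass as bad mass.

Now $j16^{-j}\le8^{-j}$. Also $\log(42J/\tau)=O(\tau^{-1/2})$ and $\tau^{-1/2}\le8^{-j}\tau^{-2}$. So there is $\Lambda=O(\tau^{-2})$, independent of $j$, with
$$\tau p_j\ge\exp(-\Lambda8^{-j}/4).\tag{8}$$

**Success of a trial.** Call a state *sound* if the total deactivated good mass is at most $4\epsilon/\nu$ times the total deactivated bad mass. In a sound state, the inactive mass is at most $4\epsilon+\nu$. So $V(w)\le\epsilon$ implies $F(w)\le161\alpha\nu$.

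Consider a sound state with active bad mass $x\nu$ and at least $\lfloor4\cdot8^Jx\rfloor+1$ stages remaining. We claim that the trial lists a point with $F\le161\alpha\nu$ with probability at least $\tau\exp(-\Lambda x)$.

We use induction on $\lfloor4\cdot8^Jx\rfloor$. By (6), the next $w$ is useful with probability at least $\tau$. If $V(w)\le\epsilon$, the trial has succeeded. Otherwise, with probability at least $p_j$, it moves to a sound state with $x'\le x-8^{-j}/4$. This lowers the induction parameter by at least one, so it cannot occur in the base case. By induction and (8), the conditional probability of success is at least
$$p_j\,\tau\exp(-\Lambda x')\ge\exp(-\Lambda x).$$
The claim follows.

The initial state is sound and has $x\le1$. Hence $O(\tau^{-1}e^\Lambda)$ independent trials suffice. The total number of queries is $(\gamma\nu)^{-O(1)}e^{O((\alpha\gamma)^{-2})}$.

#### 7.4.2 The dimension-dependent upper bound

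This argument covers both models. In the fixed-point model, let $w^*$ be the centre of the promised cell and put $\gamma=1/(2N)$. Define constraints as in Section 7.3, and set
$$K_i'=\{x:\ x\pm\gamma e_l/2\in K_i\text{ for }l=1,\dots,d\},$$
where the $e_l$ are the coordinate vectors. These convex sets have three properties.

- Separation for $K_i'$ costs $2d$ queries.
- If $i$ is good, then $\mathbb B(w^*,\gamma/2)\subset K_i'$.
- Every point at distance less than $\gamma/(2\sqrt d)$ from $\overline{K_i'}$ lies in $K_i$. Indeed, $K_i$ contains a cross-polytope of that inradius around each point of $K_i'$.

A trial draws $s=\lceil(d+1)/(\alpha\nu)\rceil$ constraints. They are all good with probability at least $(1-\nu)^s\ge e^{-4d/\alpha-1}$. Condition on this event, under which they are independent draws from the good constraints. Let $x$ be the point of least norm in $\Omega\cap\bigcap_i\overline{K_i'}$.

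In any finite family of good constraints, at most $d+1$ can change the least-norm point when removed individually. To see this, intersect each set with the points of $\Omega$ of strictly smaller norm. The resulting convex sets have empty intersection. By Helly's theorem, some subfamily of at most $d+1$ already has empty intersection. Removing any other constraint preserves the least norm, and hence the unique minimizer.

By symmetry among $s+1$ good draws, a fresh good constraint has $x\notin\overline{K_i'}$ with probability at most $(d+1)/(s+1)\le\alpha\nu$. With conditional probability at least $1/2$, the good mass violated by $x$ is therefore at most $2\alpha\nu$.

The set $\Omega\cap\bigcap_iK_i'$ contains a ball of radius $\gamma/4$ and lies in a ball of radius $\sqrt d$. With $\mathrm{poly}(d,\log(2/\gamma))$ separation calls, the ellipsoid method (Grötschel et al., 1988) finds a point $w$ of this set with
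$$\|w\|^2<\|x\|^2+\frac{\gamma^2}{4d}.$$
Optimality of $x$ gives $\|w-x\|^2\le\|w\|^2-\|x\|^2$. By the third property, $F(w)\le2\alpha\nu+\nu$.

Stop every trial after this number of calls, whether or not its sample is good. Then $e^{O(1+d/\alpha)}$ trials suffice, each using $\mathrm{poly}(d,1/\nu,\log(2/\gamma))$ queries. This proves the upper bound in (a). In (b), use this method only when $d/\alpha<(\alpha\gamma)^{-2}$, in which case $d<\gamma^{-2}$.

#### 7.4.3 The lower bounds

Apply Lemma 7.1 with $\chi=1/4$, $\lambda=\lceil2\alpha\rceil\le3\alpha$ and $m=\lambda b$, on the first $m$ coordinates. Then $\beta=1/\lambda$. Draw from its distribution with probability $2\lambda\nu\le1$, and use the zero loss otherwise.

Every set in Lemma 7.1(i) now has $F^C\le\nu$. Except with probability $(Q+1)e^{-b/2048}$, the output has loss at least $3\lambda\nu/4>\alpha\nu$. Hence
$$Q(\alpha)+1\ge\tfrac23e^{b/2048},$$
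provided the instance contains a cell or ball of the required kind. The bound is trivial when $b=0$.

For (a), take $b=\lfloor d/\lambda\rfloor$ and $w=(1-1/N)x$. The cell of Section 7.2.3 qualifies, because $1/(N-1)\le\beta/2$.

For (b), take $b=\lfloor M/576\rfloor$ and substitute
$$w=4\gamma\lambda x-\gamma\mathbf 1,\qquad w^*=4\gamma\lambda\mathbf 1_B.\tag{9}$$
The ball $\mathbb B(w^*,\gamma)$ maps into $\mathbf 1_B+[0,\beta/2]^m$, so it qualifies. The instance fits in dimension $d$, with $w^*\in\Omega$, whenever
$$\lambda b\le d,\qquad8\gamma\lambda\sqrt b\le1.\tag{10}$$
Our choice of $b$ satisfies both conditions. $\square$

### 7.5 Proof of Corollary 4.4.1

Put $k=\log Q$ and $A=(\nu/\sqrt k)^{p/(1+p)}$.

For the upper bound, apply Theorem 4.4(b) to $(f-(2\gamma)^p)_+$, whose benchmark is at most $2^p\nu$. If $\nu^{1/p}\le\gamma\le1$, the polynomial prefactor is at most $\sqrt Q$ once $C_p$ is large. So $Q$ queries achieve loss
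$$O_p\Big(\gamma^p+\nu+\nu\min\Big\{\frac1{\gamma\sqrt k},\frac dk\Big\}\Big).$$
When the required $\alpha$ exceeds the range of the theorem, this bound follows from $F\le1$. The choices $\gamma^p=\max\{\nu,A\}$ and $\gamma^p=\nu$ give the two terms in the minimum.

For the lower bound, let
$$b=\lceil2048\log(2Q+2)\rceil,\qquad\lambda=\lfloor c_p\min\{A/\nu,\ d/k\}\rfloor,$$
with $c_p>0$ small. If $\lambda=0$, the constant loss $\nu$ proves the claim. Otherwise put $a=2\lambda\nu$ and $\gamma=16a^{1/p}$. Since $b=O(k)$, a small enough $c_p$ ensures both $a\le1$ and (10).

Use Lemma 7.1 with $m=\lambda b$, $\chi=1/4$ and $\psi(s)=\min\{s_+,1\}^p$. Apply the substitution (9) and multiply all losses by $a$. The arguments of $\psi$ are $(16/\gamma)$-Lipschitz in $w$, so each loss is the $p$-th power of a nonnegative 1-Lipschitz function. Moreover $F(w^*)\le a/(2\lambda)=\nu$, so Definition 3.2 holds.

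With probability at least $1/2$, the output has loss at least $3a/8=3\lambda\nu/4$. This has the required order. $\square$

### 7.6 Proof of Proposition 5.1

For every fixed $k\ge3$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\varepsilon$ (Dinur et al., 2005). Under the Unique Games Conjecture, it is NP-hard to approximate within $k-\varepsilon$ (Khot and Regev, 2008).

Take $k=N-1$ and a hypergraph on $d$ vertices. For each vertex $j$, include the loss $\mathbf 1\{w_j\ge1/N\}$ once. For each edge $E$, include the loss $\mathbf 1\{\sum_{j\in E}w_j<1-1/N\}$ with multiplicity $d$. Let $W$ be the total number of losses.

Given a cover $B$, take the cell that uses the last interval on $B$ and the first interval elsewhere. Only the vertex losses in $B$ are nonzero on this cell. Hence $W F_{\rm cell}(N)\le|B|$.

Conversely, every $w$ yields a cover of size at most $WF(w)$. If some edge loss is nonzero, take all the vertices. Otherwise take $\{j:w_j\ge1/N\}$. This set meets every edge, since $N-1$ numbers below $1/N$ sum to less than $1-1/N$.

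An approximation factor against $F_{\rm cell}(N)$ therefore gives the same factor for vertex cover. $\square$
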